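# Stress Matrices for Non-Negative Matrix Factorization: Uniqueness Beyond Sufficient Scattering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard uniqueness theorem for non-negative matrix factorization (NMF), due to Huang, Sidiropoulos and Swami, asks both latent factors to be sufficiently scattered around one particular second-order cone. We weaken its hypothesis and strengthen its conclusion, for exact factorizations with factors of full rank $K\ge3$. The new hypothesis is the existence of a *stress*: a $K\times K$ matrix with zero diagonal whose bilinear form satisfies a positivity condition on the dual cones of the factors. A stress exists if and only if the columns of the left factor are determined among all non-negative factorizations whose two factors have rank $K$, whatever the inner dimension. For symmetric NMF, a finite sequence of zero-diagonal matrices characterizes uniqueness among all symmetric non-negative factorizations. For uniqueness in the usual sense, a stress is sufficient but not necessary. We also determine exactly which pairs of second-order cones, inscribed in the orthant and touching the relative interior of every facet, can replace the original cone. Cones of dimension three are among them. Finally, a stress can exist with $K^2$ zeros in the asymmetric case and $2K$ zeros in the symmetric case, whereas sufficient scattering needs $2K(K-1)$ and $K(K-1)$.**

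***Index Terms*—Non-negative matrix factorization, symmetric NMF, uniqueness, sufficiently scattered condition, stress matrix.**

## I. Introduction

### A. Background and Motivation

Non-negative matrix factorization (NMF) writes an $I\times J$ data matrix as $S=WH$, where the $I\times K$ matrix $W$ and the $K\times J$ matrix $H$ have non-negative entries. Symmetric NMF is the case $H=W^T$. Since the work of Lee and Seung [1], the factors have been valued for their meaning. If $S$ counts keywords in documents, for instance, the columns of $W$ are read as topics. That reading is justified only if the data admit no other set of topics.

Donoho and Stodden [2] and Laurberg *et al.* [3] proved uniqueness under conditions that require one factor to be separable, i.e., to contain a scaled identity matrix. Huang, Sidiropoulos and Swami [4] removed this requirement. In their theorem the conic hull of each factor contains a certain second-order cone and satisfies a boundary condition. This hypothesis, now called the *sufficiently scattered condition* (SSC), is still the standard guarantee for unregularized NMF [5], [6]. It has since been used to analyze criteria that select a factorization by volume [7]–[9], and a stronger version gives robustness to noise [10].

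The SSC is rigid in three respects. It prescribes the shape of the cone, it does not let a well-spread factor compensate for a poorly spread one, and the resulting theorem says nothing when the inner dimension is overestimated. Krone and Kubjas [11] developed a more flexible local theory, modeled on the rigidity of frameworks. They proposed that global conditions should come from an analogue of the stress matrix of that subject, and left its construction open.

This paper supplies such a matrix. Our contributions, all for exact factorizations with factors of full rank $K\ge3$, are as follows. Theorem 2 shows that a stress exists exactly when the columns of $W$ are determined among non-negative factorizations of any inner dimension whose two factors have rank $K$. Theorem 3 is the symmetric counterpart. It needs no rank restriction on the competing factorization, and its converse uses a finite sequence of matrices. The SSC turns out to provide one particular stress, so the theorem of [4] follows with a stronger conclusion.

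Theorem 4 determines how far the second-order cone of [4] can be changed, among cones touching the relative interior of every facet of the orthant. Its criterion is necessary and sufficient for the usual notion of uniqueness as well. Proposition 1 shows that our stronger form of uniqueness survives Kronecker products. Theorem 5 gives the least numbers of zeros compatible with a stress: $K^2$ in the asymmetric case and $2K$ in the symmetric case.

### B. Notation

We write $e_k$ for the $k$-th coordinate vector, $\mathbf 1$ for the all-ones vector, $\mathbf I$ for the identity matrix, and $\|\cdot\|$ for the Euclidean norm. Inequalities are element-wise. A vector is *axial* if it has at most one non-zero entry.

Throughout, $K\ge3$, and $W$ and $H$ are non-negative of rank $K$. We put

$$\mathcal P=\{a\in\mathbb R^K: Wa\ge0\},\qquad \mathcal Q=\{b\in\mathbb R^K: H^Tb\ge0\}.$$

## II. Convex Analysis Preliminaries

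The facts used here can be found in [12], [13]. The conic hull of the columns of $A$ is $\operatorname{cone}(A)$, and the dual of a cone $\mathcal K$ is $\mathcal K^*=\{y: x^Ty\ge0\ \forall x\in\mathcal K\}$. Thus $\mathcal P=\operatorname{cone}(W^T)^*$ and $\mathcal Q=\operatorname{cone}(H)^*$.

Both $\mathcal P$ and $\mathcal Q$ are polyhedral, contain $\mathbb R^K_+$, and are pointed, i.e., contain no line. Each is therefore generated by finitely many extreme rays, and its axial elements are non-negative. Conversely, every pointed, finitely generated cone containing $\mathbb R^K_+$ equals $\{a:Wa\ge0\}$ for some $W\ge0$ of rank $K$.

*Property 1 (Motzkin's Alternative):* Let $\varphi_1,\dots,\varphi_p$ and $\psi_1,\dots,\psi_q$ be linear functionals on a finite-dimensional space, with $p\ge1$ and $q\ge0$. Either some point makes every $\varphi_i$ positive and every $\psi_j$ non-negative, or $\sum_i s_i\varphi_i+\sum_j t_j\psi_j=0$ for some $s,t\ge0$ with $s\ne0$.

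*Property 2 (Separation):* If a non-empty convex subset of a finite-dimensional space misses the origin, then some non-zero linear functional is non-negative on it.

The following cones will be needed in Section IV.

*Example 1:* Call $U=[u_1,\dots,u_K]\in\mathbb R^{d\times K}$ *admissible* if its columns are non-zero and no two point in the same direction. Let $\nu_k=\|u_k\|$, and define

$$\mathcal C_U=\{t\nu-U^Tx:\|x\|\le t\},\qquad f_U(a)=\nu^Ta-\|Ua\|,\qquad \Omega_U=\nu\nu^T-U^TU. \tag{1}$$

Then $\mathcal C_U\subseteq\mathbb R^K_+$ is a second-order cone of dimension at most $d+1$, and $\mathcal C_U^*=\{a:f_U(a)\ge0\}$. The matrix $\Omega_U$ has zero diagonal and positive off-diagonal entries. Its $k$-th column spans the ray along which $\mathcal C_U$ touches the $k$-th facet of the orthant.

Every linear image of $\{(t,x):\|x\|\le t\}$ that lies in the orthant and touches the relative interior of each facet has this form. Indeed, each row of the linear map must lie on the boundary of that self-dual cone, and no two rows can be proportional.

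If the $u_k$ are the unit vertices of a centered regular simplex in $\mathbb R^{K-1}$, then $\Omega_U=\frac K{K-1}(\mathbf 1\mathbf 1^T-\mathbf I)$. In this case $f_U(a)$ has the sign of $\mathbf 1^Ta-\|a\|$, and $\mathcal C_U$ is

$$\mathcal C=\{x:\mathbf 1^Tx\ge\sqrt{K-1}\,\|x\|\},\qquad\text{with}\qquad \mathcal C^*=\{a:\mathbf 1^Ta\ge\|a\|\}.$$

## III. Uniqueness of NMF: Known Results

*Definition 1 (Uniqueness):* The NMF $S=WH$ is *unique* if every NMF of $S$ with inner dimension $K$ is obtained from it by permuting and rescaling the components. The symmetric NMF $S=WW^T$ is *unique* if every symmetric NMF of $S$ with $K$ columns is obtained by permuting the columns of $W$.

### A. Sufficient Scattering

The matrix $W$ satisfies the SSC if $\operatorname{cone}(W^T)\supseteq\mathcal C$ and $\mathcal P$ meets the boundary of $\mathcal C^*$ only along the coordinate axes. Equivalently,

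$$\mathbf 1^Ta>\|a\|\quad\text{for every non-axial }a\in\mathcal P. \tag{2}$$

*Theorem 1 (Huang et al. [4, Theorem 4]):* If $W$ and $H^T$ satisfy the SSC, then $S=WH$ is unique. If $W$ satisfies the SSC, then $S=WW^T$ is unique.

*Lemma 1 (Huang et al. [4, Theorem 3]):* In a unique NMF, symmetric or not, the support of a column of $W$ is never contained in that of another column. The same holds for the rows of $H$. In particular, each of these columns and rows has a zero.

The SSC forces $K-1$ zeros in each column [4, Corollary 2]. It is hard to check in general, although global solvers can do so for moderate $K$ [14]. Fu *et al.* [7] relax its boundary requirement slightly. That variant differs only when $\mathcal P$ touches the boundary of $\mathcal C^*$ away from the axes, and we use the original form. Conditions for identifying individual columns are given in [6]. The recent uniqueness criterion of Wang and Yuan [15] for tensors reduces, for matrices, to separability of both factors.

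### B. Rigidity and Dual Certificates

Krone and Kubjas [11] characterize first-order, or infinitesimal, rigidity, which implies local uniqueness. It requires $K^2-K+1$ zeros in the asymmetric case and $K(K-1)/2+1$ in the symmetric case. They also show that a locally unique NMF can be made unique by appending positive rows to $W$ and positive columns to $H$.

In the theory of completely positive matrices, it is a familiar argument that a copositive matrix orthogonal to $S$ confines every symmetric factorization to its zero set [16], [17]. The sufficiency part of Theorem 3 is this argument, carried out in the latent space. For odd $K\ge5$, unique symmetric factorizations with two zeros per column are implicit in Hildebrand's extremal copositive matrices [18]; see also [19] for $K=5$.

Decompositions of the identity over two polyhedral cones, which we use to study uniqueness, are used for existence questions by Selby *et al.* [20]. Ramteke [21] applies extreme-ray methods to exact NMF. Our terminology follows Connelly [22]. The use of a sequence of certificates is the facial reduction of Borwein and Wolkowicz [23], which Connelly and Gortler applied to frameworks [24].

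## IV. New Results: Uniqueness From Stress Matrices

We first state the conclusion we are after.

*Definition 2 (Strong Uniqueness):* The NMF $S=WH$ is *strongly unique* if the following holds for every inner dimension. Whenever $S=\tilde W\tilde H$, with $\tilde W,\tilde H\ge0$ both of rank $K$ and no zero row in $\tilde H$, each column of $\tilde W$ is a multiple of a column of $W$.

The symmetric NMF $S=WW^T$ is *strongly unique* if the same conclusion holds for every $\tilde W\ge0$ with $\tilde W\tilde W^T=S$, whatever its number of columns.

Since $W$ has independent columns, merging the parallel columns of $\tilde W$ then returns the original factorization. At inner dimension $K$ the rank restriction holds automatically, so strong uniqueness implies uniqueness. Some restriction is needed in the asymmetric case, because $S=\mathbf I S$ is always an NMF. The asymmetric definition singles out $W$, and transposition gives the corresponding results for $H$.

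*Lemma 2:* The NMF $S=WH$ is strongly unique if and only if all the $a_l$ are axial in every finite decomposition

$$\mathbf I=\sum_l a_lb_l^T,\qquad a_l\in\mathcal P,\quad b_l\in\mathcal Q\setminus\{0\}. \tag{3}$$

The symmetric NMF $S=WW^T$ is strongly unique if and only if the same is true of every decomposition $\mathbf I=\sum_la_la_l^T$ with $a_l\in\mathcal P$.

*Proof:* If $\tilde W$ and $\tilde H$ have rank $K$, they have the same column space and row space, respectively, as $S$. Hence $\tilde W=WA$ and $\tilde H=B^TH$, and cancelling $W$ and $H$ gives $AB^T=\mathbf I$. Non-negativity and the absence of zero rows say that the columns of $A$ and $B$ are as in (3).

Conversely, (3) forces $A$ and $B$ to have rank $K$, so it yields such a factorization. Finally, $Wa_l$ is a multiple of a column of $W$ exactly when $a_l$ is axial. In the symmetric case $\tilde W$ always has the column space of $S$, and the argument is the same. ■

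*Definition 3 (Stress):* Let $\Omega$ be a $K\times K$ matrix with zero diagonal. It is a *stress* for $(W,H)$ if

$$a^T\Omega b>0\quad\text{for all non-axial }a\in\mathcal P\text{ and all non-zero }b\in\mathcal Q. \tag{4}$$

It is a *symmetric stress* for $W$ if it is symmetric and $a^T\Omega a>0$ for all non-axial $a\in\mathcal P$.

Geometrically, (4) says that $\Omega^T$ maps the non-axial part of $\mathcal P$ into the interior of $\operatorname{cone}(H)$. The more widely the rows of $W$ are spread, the smaller $\mathcal P$ is, and the less is asked of $H$.

Let $\mathcal A$ consist of one generator of each non-axial extreme ray of $\mathcal P$, together with the vectors $e_k+e_l$, $k<l$. Let $\mathcal B$ consist of one generator of each extreme ray of $\mathcal Q$.

*Theorem 2 (Asymmetric NMF):* Let $W,H\ge0$ have rank $K$. The following are equivalent.

1) $S=WH$ is strongly unique.
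2) $(W,H)$ has a stress.
3) Some $\Omega$ with zero diagonal satisfies the finite linear system

$$a^T\Omega b>0,\qquad e_k^T\Omega b\ge0\qquad(a\in\mathcal A,\ b\in\mathcal B,\ 1\le k\le K). \tag{5}$$

In particular, an NMF that has a stress is unique.

*Proof:* See Appendix A. ■

*Theorem 3 (Symmetric NMF):* Let $W\ge0$ have rank $K$. If $W$ has a symmetric stress, then $S=WW^T$ is strongly unique.

More generally, $S=WW^T$ is strongly unique if and only if there are symmetric matrices $\Omega_1,\dots,\Omega_m$ with zero diagonal such that, for each non-axial $a\in\mathcal P$, the sequence $a^T\Omega_1a,\dots,a^T\Omega_ma$ has a non-zero term and its first non-zero term is positive. One can take $m\le K(K-1)/2$.

*Proof:* See Appendix B. ■

*Remark 1:* The cones $\mathcal P$ and $\mathcal Q$ have at most $I^{K-1}$ and $J^{K-1}$ extreme rays. For fixed $K$ and rational data, (5) is therefore decidable in polynomial time by linear programming. We make no such claim when $K$ grows.

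We now return to conditions in the style of Theorem 1. For an admissible $U$, call $W$ *$U$-scattered* if $f_U(a)>0$ for every non-axial $a\in\mathcal P$. This is the SSC with $\mathcal C_U$ in place of $\mathcal C$. The next theorem identifies all the replacements that work.

*Theorem 4 (Second-Order Cones):* Let $K\ge3$, and let $U\in\mathbb R^{d\times K}$ and $V\in\mathbb R^{d'\times K}$ be admissible. If $W$ is $U$-scattered, then $\Omega_U$ is a symmetric stress, and $S=WW^T$ is strongly unique. In the asymmetric case, the following are equivalent.

1) $S=WH$ is unique whenever $W$ is $U$-scattered and $H^T$ is $V$-scattered.
2) $S=WH$ is strongly unique whenever $W$ is $U$-scattered and $H^T$ is $V$-scattered.
3) $\Omega_V=D\Omega_UD$ for some positive diagonal matrix $D$.

*Proof:* See Appendix C. ■

Condition 3) always holds when $V=U$, so every cone in Example 1 can be used for both factors. It also holds for every admissible pair when $K=3$, but not when $K\ge4$.

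*Corollary 1:* Suppose that $WD_1$ and $H^TD_2$ satisfy the SSC for some positive diagonal matrices $D_1,D_2$, which need not be related. Then $WH$ is strongly unique. The assumption on $W$ alone makes $WW^T$ strongly unique.

*Proof:* Let $U$ be the regular simplex of Example 1. For positive diagonal $D$ we have $f_{UD}(a)=f_U(Da)$ and $\Omega_{UD}=D\Omega_UD$. So $W$ is $UD_1^{-1}$-scattered, $H^T$ is $UD_2^{-1}$-scattered, and Theorem 4 applies. ■

*Remark 2:* The matrix $W$ is $U$-scattered as soon as $\operatorname{cone}(W^T)$ is a neighborhood of $\mathcal C_U\setminus\{0\}$ relative to the orthant. To see this, take $a\in\mathcal P$ and a unit vector $x$ with $x^TUa=\|Ua\|$. The point $p=\nu-U^Tx$ of $\mathcal C_U$ has at most one zero entry, and $f_U(a)=p^Ta\ge0$. If $p_l>0$, then $p\pm te_l\in\operatorname{cone}(W^T)$ for small $t$. Hence $p^Ta=0$ forces $a_l=0$ for every such $l$, and $a$ is axial.

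With $d=2$, an arbitrarily thin neighborhood of a three-dimensional cone therefore guarantees uniqueness, however large $K$ is. The SSC requires a fixed cone of dimension $K$.

*Remark 3:* If $\operatorname{cone}(W^T)$ is invariant under all coordinate permutations, the SSC is also necessary for strong uniqueness of $WW^T$. Indeed, suppose a non-axial $a\in\mathcal P$ violates (2). Averaging shows that $\mathbf 1\in\operatorname{cone}(W^T)$, so $0\le\mathbf 1^Ta\le\|a\|$. The sum of $aa^T$ over all permuted copies of $a$ then has a constant positive diagonal and constant non-positive off-diagonal entries. Adding a non-negative multiple of $\mathbf 1\mathbf 1^T$ gives a positive multiple of $\mathbf I$, and Lemma 2 applies. This explains the special role of $\mathcal C$.

Allowing any inner dimension also has consequences for ordinary uniqueness. Saha *et al.* [25] introduced a strengthened SSC to ensure that a Kronecker product satisfies the SSC. For uniqueness of the product NMF, no strengthening is needed.

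*Proposition 1:* If $W_1H_1$ and $W_2H_2$ are strongly unique, then so is $(W_1\otimes W_2)(H_1\otimes H_2)$. The same holds for symmetric NMF. In particular, a Kronecker product of any number of factorizations satisfying the hypothesis of Theorem 1 is unique.

*Proof:* See Appendix D. ■

## V. Stresses and Latent Sparsity

The matrices $\Omega_U$ have only one positive eigenvalue. Stresses with many positive eigenvalues allow much denser symmetric factors. We rely on the fact, studied in [26], that a non-negative symmetric matrix with zero diagonal can have as few as two non-positive eigenvalues.

*Proposition 2:* Let $U\in\mathbb R^{d\times K}$ have unit columns, and let $0<\delta<1$. Suppose that for each unit vector $x\in\mathbb R^d$ there is a probability vector $y\in\mathbb R^K$ with

$$(1-\delta)\mathbf 1+\delta y-U^Tx\in\operatorname{cone}(W^T). \tag{6}$$

Then $\Omega=\delta\mathbf I+(1-\delta)\mathbf 1\mathbf 1^T-U^TU$ is a symmetric stress for $W$.

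*Proof:* The diagonal of $\Omega$ is zero. Let $a\in\mathcal P$ be non-axial, and choose a unit $x$ with $x^TUa=\|Ua\|$. By (6), $\|Ua\|\le(1-\delta)\mathbf 1^Ta+\delta y^Ta$. Since $(y^Ta)^2\le\max_ka_k^2<\|a\|^2$, convexity of the square gives

$$\|Ua\|^2\le(1-\delta)(\mathbf 1^Ta)^2+\delta(y^Ta)^2<(1-\delta)(\mathbf 1^Ta)^2+\delta\|a\|^2.$$

This says that $a^T\Omega a>0$. ■

*Example 2 (Two Zeros per Column):* Put $\alpha=\pi/(2K)$ and $\theta_k=2\pi k/K$, and choose $0<\delta<4\sin^2\alpha$. Define the planar vectors

$$u_k=(\cos\theta_k,\ \sin\theta_k)^T,\qquad v_{k,\pm}=\frac{(\cos(\theta_k\pm\alpha),\ \sin(\theta_k\pm\alpha))^T}{\cos\alpha}.$$

Let $W$ be the $2K\times K$ matrix whose rows are the vectors

$$w_{k,\pm}=(1-\delta)\mathbf 1+\delta e_k-U^Tv_{k,\pm}.$$

The $k$-th entry of $w_{k,\pm}$ is zero. Every other entry is at least

$$1-\delta-\frac{\cos3\alpha}{\cos\alpha}=4\sin^2\alpha-\delta>0.$$

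Thus each column of $W$ has exactly two zeros, and $WW^T$ is positive.

The $v_{k,\pm}$ are the vertices of a regular $2K$-gon circumscribed about the unit circle. Every unit $x$ is a convex combination of them, and the same combination of the rows gives (6).

It remains to check the rank. We have $\frac12(w_{k,+}+w_{k,-})=\Omega e_k$. Since $U\mathbf 1=0$ and $UU^T=\frac K2\mathbf I$, the eigenvalues of $\Omega$ are $\delta+(1-\delta)K$ once, $\delta-K/2$ twice, and $\delta$ with multiplicity $K-3$. None is zero, so $W$ has rank $K$. Hence $WW^T$ is strongly unique.

For $K=3$ the rows are proportional to the permutations of $(0,\omega,1)$, where $\omega=(1-\delta)/(2-\delta)$ ranges over $(0,\frac12)$. This is the example of Laurberg *et al.* analyzed in [4, Example 2]. For $K\ge4$ there are too few zeros for the SSC, under any scaling. For $K\ge5$ there are too few even for infinitesimal rigidity.

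A stress remains a stress when $\operatorname{cone}(W^T)$ is enlarged. So any non-negative factor whose conic hull contains these $2K$ vectors gives a strongly unique symmetric NMF, and this can be tested with $2K$ linear programs.

*Example 3 (One Factor Compensates for the Other):* Put $\eta=1/(2K)$. Let the rows of $W$ be $e_j+\eta(\mathbf 1-e_k)$ for all $j\ne k$. Let the columns of $H$ be $\mathbf 1-e_k$ and $e_k+\eta\mathbf 1$ for all $k$. Both conic hulls contain every $\mathbf 1-e_k$, so both factors have rank $K$.

Neither factor is separable, and $WH$ is positive. Each column of $W$ has $K-1$ zeros. Each row of $H$ has only one, so $H^T$ fails the SSC under any scaling. We show that $\Omega=\mathbf 1\mathbf 1^T-\mathbf I$ is nevertheless a stress.

A vector $b\in\mathcal Q$ satisfies $-\eta\mathbf 1^Tb\le b_j\le\mathbf 1^Tb$ for all $j$. If $b\neq0$, then $\mathbf 1^Tb>0$, and we may assume $\mathbf 1^Tb=1$. The vector $c=b+\eta\mathbf 1$ then has entries in $[0,1+\eta]$ with sum $1+K\eta$.

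Let $a\in\mathcal P$ be non-axial. Let $a_k$ be its largest entry, let $a_m$ be the largest of the others, and put $r=\sum_{j\ne k}a_j$. The rows of $W$ give $a_j\ge-\eta r$ for $j\ne k$. Summing shows that $r\ge0$, and $r=0$ would make $a$ axial. So $r>0$, and $a_m\le(1+(K-2)\eta)r\le\frac32r$. Moreover,

$$a^Tc\le a_kc_k+a_m(1+K\eta-c_k)\le(1+\eta)a_k+(K-1)\eta a_m.$$

Therefore

$$a^T\Omega b=(1+\eta)\mathbf 1^Ta-a^Tc\ge(1+\eta)r-(K-1)\eta a_m\ge r/4>0.$$

These two examples have the fewest zeros that a stress allows.

*Theorem 5 (Number of Zeros):* Let $K\ge3$, and let $W,H\ge0$ have rank $K$.

1) If $WH$ is strongly unique, then each column of $W$ has at least $K-1$ zeros and each row of $H$ has at least one. The total $K^2$ is attained in Example 3.
2) If $WW^T$ is strongly unique, then each column of $W$ has at least two zeros. The total $2K$ is attained in Example 2.
3) If $WW^T$ is unique in the usual sense, then $W$ has at least $2K-2$ zeros.

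*Proof:* See Appendix E. ■

By part 3), no sufficient condition for uniqueness of symmetric NMF can improve on our count by more than two zeros.

*Remark 4:* A stress is not necessary for uniqueness in the usual sense. For $K=3$ there are infinitesimally rigid factorizations with seven zeros, and appending positive rows and columns makes them unique [11, Example 3.2 and Corollary 4.7]. By part 1), a stress would require nine zeros.

## VI. Conclusion

The sufficiently scattered condition guarantees uniqueness because it makes $\mathbf 1\mathbf 1^T-\mathbf I$ a stress. Allowing an arbitrary stress gives a weaker hypothesis and a stronger conclusion. For factors of full rank, the hypothesis and the conclusion are equivalent, with a sequence of matrices used in the symmetric case. This viewpoint also identifies the inscribed second-order cones that can be used, and it reduces the number of zeros needed in the symmetric case from quadratic to linear in $K$. Our results concern exact factorizations. Noisy data, and efficient ways to find a stress for large $K$, remain to be studied.

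## Appendix A: Proof of Theorem 2

*2) implies 1).* Let $\Omega$ be a stress. If $a\in\mathcal P$ is axial, then $a+t\mathbf 1\in\mathcal P$ is non-axial for $t>0$. Letting $t\to0$ in (4) shows that $a^T\Omega b\ge0$ on all of $\mathcal P\times\mathcal Q$. For any decomposition (3),

$$0=\operatorname{tr}\Omega=\sum_la_l^T\Omega b_l.$$

All the terms are non-negative, so all vanish. By (4) every $a_l$ is axial, and Lemma 2 applies.

*1) implies 3).* Suppose that (5) has no solution. Apply Property 1 on the space of matrices with zero diagonal. It gives $s,t\ge0$, with $s\ne0$, such that

$$M=\sum_{a\in\mathcal A,\,b\in\mathcal B}s_{a,b}\,ab^T+\sum_{k,\ b\in\mathcal B}t_{k,b}\,e_kb^T$$

is diagonal. Scale $s$ and $t$ so that every $M_{k,k}\le1$. Then $\mathbf I=M+\sum_k(1-M_{k,k})e_ke_k^T$ is a decomposition (3) with a non-axial $a_l$. Hence 1) fails.

*3) implies 2).* Write a non-axial $a\in\mathcal P$ as a positive combination of generators of extreme rays. Either a non-axial ray occurs, or two different coordinate vectors occur. In both cases $a$ is a non-negative combination of $\mathcal A\cup\{e_1,\dots,e_K\}$ with positive weight on some element of $\mathcal A$. A non-zero $b\in\mathcal Q$ is a non-zero, non-negative combination of $\mathcal B$. Expanding $a^T\Omega b$ and using (5) gives (4). ■

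## Appendix B: Proof of Theorem 3

### A. Sufficiency

Let $\mathbf I=\sum_la_la_l^T$ with $a_l\in\mathcal P$. We show by induction on $t$ that $a_l^T\Omega_ta_l=0$ for every $l$.

Assume this for all indices smaller than $t$. Then $a_l^T\Omega_ta_l\ge0$ for non-axial $a_l$ by hypothesis, and $a_l^T\Omega_ta_l=0$ for axial $a_l$. These numbers sum to $\operatorname{tr}\Omega_t=0$, so they all vanish.

The whole sequence therefore vanishes at each $a_l$, so each $a_l$ is axial. Lemma 2 gives strong uniqueness. A symmetric stress is the case $m=1$.

### B. Necessity

Let $\mathcal L_0$ be the space of symmetric matrices with zero diagonal, with the trace inner product. Let $\phi(a)\in\mathcal L_0$ be the off-diagonal part of $aa^T$, so that $\langle\Omega,\phi(a)\rangle=a^T\Omega a$ for $\Omega\in\mathcal L_0$. Let $\mathcal G$ be the convex hull of $\{\phi(a):a\in\mathcal P\text{ non-axial}\}$.

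If $0\in\mathcal G$, then a positive combination of matrices $aa^T$, with $a\in\mathcal P$ non-axial, is diagonal. Scaling it and adding non-negative multiples of the $e_ke_k^T$ gives $\mathbf I$, contrary to Lemma 2. So $0\notin\mathcal G$.

As long as $\mathcal G\cap\mathcal L_{t-1}$ is non-empty, Property 2 gives a non-zero $\Omega_t\in\mathcal L_{t-1}$ whose inner product with every element of this set is non-negative. Put $\mathcal L_t=\mathcal L_{t-1}\cap\Omega_t^\perp$. The dimension drops at each step and $0\notin\mathcal G$, so $\mathcal G\cap\mathcal L_m=\emptyset$ for some $m\le K(K-1)/2$.

For a non-axial $a\in\mathcal P$, let $t$ be the first index with $\phi(a)\notin\mathcal L_t$. Then $a^T\Omega_sa=0$ for $s<t$, and $a^T\Omega_ta>0$. ■

## Appendix C: Proof of Theorem 4

### A. Symmetric Case

If $f_U(a)>0$, then $a^T\Omega_Ua=(\nu^Ta)^2-\|Ua\|^2>0$. So $\Omega_U$ is a symmetric stress, and Theorem 3 applies.

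### B. Asymmetric Case

Clearly 2) implies 1).

*3) implies 2).* Let $W$ be $U$-scattered and $H^T$ be $V$-scattered. Put $g(b)=\nu^TDb$, where $\nu_k=\|u_k\|$. For non-axial $b\in\mathcal Q$,

$$g(b)^2-\|UDb\|^2=b^T\Omega_Vb>0.$$

For non-zero axial $b\in\mathcal Q$ we have $g(b)=\|UDb\|>0$. Thus $g$ does not vanish on $\mathcal Q\setminus\{0\}$, which is convex because $\mathcal Q$ is pointed. It follows that $g(b)>0$ and $g(b)\ge\|UDb\|$ throughout this set. For non-axial $a\in\mathcal P$ and non-zero $b\in\mathcal Q$, the Cauchy–Schwarz inequality now gives

$$a^T\Omega_UDb=(\nu^Ta)g(b)-(Ua)^T(UDb)\ge f_U(a)\,g(b)>0.$$

So $\Omega_UD$, which has zero diagonal, is a stress, and Theorem 2 applies.

*1) implies 3).* Suppose that 3) fails. We first find a $K\times K$ matrix $E$ with

$$(\Omega_UE)_{k,k}>0,\qquad(E\Omega_V)_{k,k}<0\qquad(1\le k\le K). \tag{7}$$

If there is none, Property 1 gives $\lambda,\mu\ge0$, not both zero, such that $\sum_k\lambda_k(\Omega_UE)_{k,k}=\sum_k\mu_k(E\Omega_V)_{k,k}$ for all $E$. Comparing coefficients of $E_{l,k}$ yields

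$$\lambda_k(\Omega_U)_{k,l}=\mu_l(\Omega_V)_{k,l}\qquad(k\ne l).$$

For $k\ne l$, therefore, $\lambda_k>0$ if and only if $\mu_l>0$. Since $K\ge3$, all entries of $\lambda$ and $\mu$ are positive. Symmetry of $\Omega_U$ and $\Omega_V$ gives $\lambda_k/\mu_l=\lambda_l/\mu_k$, so $\lambda_k\mu_k$ is a constant $c$. Then 3) holds with $D=\operatorname{diag}(\lambda)/\sqrt c$, a contradiction.

Take $E$ as in (7) and put $A=\mathbf I+tE$, $a_k=Ae_k$ and $b_k=A^{-T}e_k$. The function $f_U$ is smooth near $e_k$, vanishes there, and has gradient $\Omega_Ue_k/\|u_k\|$. The same holds for $f_V$, with $V$ in place of $U$. Hence

$$f_U(a_k)=\frac{t(\Omega_UE)_{k,k}}{\|u_k\|}+O(t^2),\qquad f_V(b_k)=-\frac{t(E\Omega_V)_{k,k}}{\|v_k\|}+O(t^2).$$

Fix a small $t>0$ for which all these numbers are positive.

The cone generated by $e_1,\dots,e_K,a_1,\dots,a_K$ is pointed, because $\nu$ has positive inner product with each generator. It is therefore the cone $\mathcal P$ of some $W\ge0$ of rank $K$.

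This $W$ is $U$-scattered. Indeed, $f_U$ is superadditive and positively homogeneous, so it is positive on every non-negative combination that involves some $a_k$. It is also positive on non-axial vectors of $\mathbb R^K_+$, by the strict triangle inequality and admissibility. In the same way, the cone generated by the $e_k$ and $b_k$ is the cone $\mathcal Q$ of some $H$ for which $H^T$ is $V$-scattered.

By construction $WA\ge0$ and $A^{-1}H\ge0$. The columns of $A$ are non-axial, since $f_U\le0$ on axial vectors. So $WH=(WA)(A^{-1}H)$ is not unique, and 1) fails. ■

## Appendix D: Proof of Proposition 1

Let the two factorizations have ranks $K_1,K_2$ and cones $\mathcal P_i,\mathcal Q_i$. Identify $\mathbb R^{K_1K_2}$ with the $K_1\times K_2$ matrices. A decomposition (3) for the product consists of matrices $A_l$ and $B_l\ne0$ with

$$W_1A_lW_2^T\ge0,\qquad H_1^TB_lH_2\ge0,\qquad\sum_l(A_lx)(B_ly)^T=(x^Ty)\mathbf I\quad\forall x,y\in\mathbb R^{K_2}.$$

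Choose $y$ in the interior of $\operatorname{cone}(H_2)$ and outside the kernels of the finitely many $B_l$. Let $x$ be any interior point of $\operatorname{cone}(W_2^T)$. Both vectors are positive, so $x^Ty>0$. Also $A_lx\in\mathcal P_1$ and $B_ly\in\mathcal Q_1\setminus\{0\}$.

By Lemma 2 for $W_1H_1$, every $A_lx$ is axial. Since $x$ ranges over an open set, the range of $A_l$ lies in one coordinate axis. So $A_l$ has at most one non-zero row. Exchanging the two factorizations shows that it has at most one non-zero column. Thus $A_l$ is axial, as Lemma 2 requires.

In the symmetric case, use the same argument with $B_l=A_l$ and $y=x$. The last assertion follows from Corollary 1 by induction. ■

## Appendix E: Proof of Theorem 5

### A. Asymmetric Case

Suppose that column $k$ of $W$ has at most $K-2$ zeros. The rows containing them annihilate some $x$ that is not a multiple of $e_k$. For small $t>0$ the vectors $e_k\pm tx$ are non-axial and lie in $\mathcal P$. The decomposition

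$$\mathbf I=\tfrac12(e_k+tx)e_k^T+\tfrac12(e_k-tx)e_k^T+\sum_{l\ne k}e_le_l^T$$

then contradicts strong uniqueness. The statement about $H$ follows from Lemma 1. This proves 1).

### B. Symmetric Case

Assume that $WW^T$ is unique. By Lemma 1 each column has a zero. If column $k$ has exactly one, the row $w^{(k)}$ containing it is positive in all other positions, since otherwise two supports would be nested.

For 2), suppose that there is such a column, and write $w=w^{(k)}$. Choose distinct $i,j\ne k$ and put $x=w_je_i-w_ie_j$. Since $w^Tx=0$, the non-axial vectors $e_k\pm tx$ lie in $\mathcal P$ for small $t>0$. The matrix

$$\tfrac12\sum_\pm(e_k\pm tx)(e_k\pm tx)^T+t^2w_iw_j(e_i+e_j)(e_i+e_j)^T$$

is diagonal, with entries at most one for small $t$. Adding non-negative multiples of the $e_le_l^T$ completes it to $\mathbf I$. By Lemma 2, the factorization is not strongly unique.

For 3), it suffices to show that at most two columns have exactly one zero. Suppose that columns $1,2,3$ do. Let $X$ be the $K\times K$ matrix that vanishes outside its leading block

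$$\begin{bmatrix}0&x&-z\\-x&0&y\\z&-y&0\end{bmatrix}.$$

Choose $x,y,z>0$ with $w^{(1)}_2x=w^{(1)}_3z$ and $w^{(2)}_1x=w^{(2)}_3y$. Then $(w^{(k)})^TXe_k=0$ for $k=1,2$. Replacing $X$ by $-X$ if necessary, we also have $(w^{(3)})^TXe_3\ge0$.

The off-diagonal entries of the leading block of $X^2$ are $yz$, $xy$ and $xz$, all positive. So $(w^{(k)})^TX^2e_k>0$ for $k=1,2,3$, and hence $(w^{(k)})^T\exp(tX)e_k>0$ for small $t>0$.

For small $t$, the other entries in the first three columns of $W\exp(tX)$ remain positive, and the remaining columns are unchanged. Thus $W\exp(tX)\ge0$, where $\exp(tX)$ is orthogonal and not a permutation matrix. This contradicts uniqueness. ■
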